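\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\one}{{\bf 1}}
\newcommand{\T}{^{\rm T}}
\newcommand{\diag}{{\rm diag}}
\begin{document}

\title{Weak Le Chatelier principle and permanence in replicator dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A perturbation of an interior Nash equilibrium is amplified if none of its convex divergences from the equilibrium is decreasing. The weak Le Chatelier principle forbids such perturbations. We ask what this short-time requirement implies for long times, within the replicator dynamics of a symmetric matrix game. We show that the principle holds near the equilibrium if and only if the game, and every game obtained by lumping its strategies in equilibrium proportions, is permanent. This is also equivalent to uniqueness of the symmetric Nash equilibrium in all these games, and to positivity of one determinant for each of them. Thus the initial response to arbitrarily small perturbations can exclude extinction from any interior state. It need not imply relaxation. We determine exactly which spectra the local principle allows. With four or more strategies the principle can hold in the whole interior of the simplex while the equilibrium is unstable, and larger games of this kind approximately reproduce any prescribed replicator equation. Contrary to an earlier conjecture, mutualism does not ensure the principle for four or more strategies, even if the equilibrium is globally stable.
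\end{abstract}

\maketitle

\section{Introduction}

{\it The first response of a system to a disturbance should not make that disturbance worse in every respect.} This is the weak form of the Le Chatelier principle, introduced for replicator dynamics by Allahverdyan and Galstyan \cite{ag}. They measure a perturbation $x$ of an interior Nash equilibrium $p$ by all the divergences $\sum_i p_if(x_i/p_i)$ with convex $f$. The full principle asks that none of them grows. The weak principle asks only that one of them decreases, and this one may change from perturbation to perturbation. Ref.~\cite{ag} shows that the weak principle follows from evolutionary stability, that it holds for three mutualistic replicators, and that it can fail next to a globally stable equilibrium. The criterion given there tests one perturbation at a time.

A basic long-time notion of ecology is {\it permanence}: whatever the positive initial state, all frequencies eventually stay above a fixed positive level \cite{hs}. It is usually established by studying the boundary of the simplex, through average Lyapunov functions \cite{hofbauer,jansen} or invasion graphs \cite{invasion}. Asymptotic stability of $p$ is neither necessary nor sufficient for it. Ref.~\cite{ag} suggests applying the weak principle to systems already known to be permanent.

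We ask instead what the weak principle implies by itself. Suppose we know only that {\it small} perturbations are never amplified. Does this restrict the dynamics far from $p$? Which long-time property, if any, is equivalent to it?

For a symmetric $n\times n$ game with an interior equilibrium we show the following. {\it i)} The weak principle holds near $p$ if and only if all lumped versions of the game, including the game itself, are permanent. Two further equivalent conditions are uniqueness of their symmetric Nash equilibria and a finite list of determinant inequalities. {\it ii)} The characteristic polynomials at $p$ that are compatible with the local principle are exactly the monic ones with positive coefficients. {\it iii)} For $n\geq4$ the principle can hold at every interior point although almost no orbit converges. For $n=5^d$ such games reproduce, to any accuracy, any replicator equation with $d$ strategies. {\it iv)} The conjecture of \cite{ag} that mutualism ensures the weak principle fails for each $n\geq 4$. We give the condition that replaces mutualism.

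Section \ref{s2} defines the principle and the lumped games. Section \ref{s3} proves the main equivalence. Section \ref{s4} studies the instabilities that remain possible, and Section \ref{s5} treats three replicators and mutualistic ones. The last section compares the results with earlier work.

\section{Weak Le Chatelier principle}
\label{s2}

\subsection{Equations of motion}

The frequencies of $n\geq2$ groups evolve on the simplex ${\bf S}_n$ according to
\begin{equation}
\dot x_i=x_ir_i(x),\qquad r_i(x)=(Ax)_i-x\T Ax ,
\label{rep}
\end{equation}
where $A=(a_{ik})$ is the payoff matrix. By a Nash equilibrium we mean a symmetric one, i.e., a point with $r_i\leq0$ for all $i$. Every such point is a rest point. The game is permanent if there is $\epsilon>0$ such that $\liminf_{t\to\infty}\min_ix_i(t)\geq\epsilon$ for every interior solution.

We assume throughout that there is a rest point $p>0$, but not that it is stable. Adding a constant to a column of $A$ does not change (\ref{rep}). In Sections \ref{s2}--\ref{s4} we use this freedom to set $p\T A=0$, and then $Ap=0$ as well. Define
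\begin{equation}
P=\diag(p),\qquad y=P^{-1}x,\qquad G=-PAP,\qquad h=y\T Gy .
\end{equation}
All row and column sums of $G$ vanish. Conversely, any such matrix and any $p>0$ define a game. We have $x\T Ax=-h$ and
\begin{equation}
r_i=h-\frac{(Gy)_i}{p_i},\qquad \dot x_i=-y_i(Gy)_i+x_ih,\qquad \sum_ip_ir_i=h .
\label{basic}
\end{equation}
Hence the relative entropy $D=\sum_ip_i\ln(p_i/x_i)$ obeys $\dot D=-h$. The linearization at $p$, in the variable $y$, is $J=-P^{-1}G$ acting on vectors $\eta$ with $p\T\eta=0$. We write $\one$ for the vector of ones and $e_i$ for the coordinate vectors.

\subsection{The formulation}

Let $x\neq p$ be an interior point. Number the groups so that $y_1\geq\dots\geq y_n$, and break ties in order of decreasing $\dot y_i$. Put
\begin{equation}
F_j=\dot x_1+\dots+\dot x_j,\qquad F_0=F_n=0 .
\end{equation}
Following \cite{ag}, we call $x$ {\it amplified} if $F_j\geq0$ for all $j$. It is {\it strictly amplified} if $F_j>0$ for $0<j<n$.

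Along a run of equal $y_i$, the quantity $F_j$ is a concave function of $p_1+\dots+p_j$. It therefore suffices to check the indices with $y_j>y_{j+1}$. Summation by parts gives
\begin{equation}
\frac{d}{dt}\sum_ip_if(y_i)=\sum_{j<n}F_j\,[f'(y_j)-f'(y_{j+1})].
\label{abel}
\end{equation}
So $x$ is amplified exactly when no smooth convex $f$ makes the left-hand side negative.

The weak principle holds {\it locally} if some neighborhood of $p$ contains no amplified point. It holds {\it globally} if no interior point is amplified.\footnote{The inequalities are not strict, so a rest point other than $p$ counts as amplified. Ref.~\cite{ag} lists zero-sum games among those obeying the weak principle; under our convention they do not. Theorem 1 shows that, for the local principle, the choice between strict and non-strict inequalities matters only if one of the determinants $\Delta(\pi)$ below vanishes, as happens for zero-sum games.}

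We also need the linear version of this notion. A non-constant vector $\eta$ is an {\it amplifying direction} if
\begin{equation}
\sum_{i:\,\eta_i>c}(G\eta)_i\leq0\qquad\text{for every real }c .
\label{dir}
\end{equation}

\subsection{Lumped games}

Let $\pi$ be a partition of the groups into $m\geq2$ blocks, and let $E$ be its $n\times m$ incidence matrix. Replace each block by the mixed strategy that uses its members in their equilibrium proportions. These strategies are the columns of $Q=PE(P^\pi)^{-1}$, where $p^\pi=E\T p$ and $P^\pi=\diag(p^\pi)$. The {\it lumped game} has payoff matrix $Q\T AQ$. It describes a population in which the composition of each block is held fixed, e.g., by rapid switching inside the block. Its equilibrium is $p^\pi$, and
\begin{equation}
G^\pi=E\T GE .
\end{equation}
The partition into singletons gives the original game, and a lumping of a lumped game is again a lumped game. By (\ref{dir}), $\eta$ is an amplifying direction for $G^\pi$ if and only if $E\eta$ is one for $G$.

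Let $\Delta(\pi)$ be the determinant of $G^\pi$ with one row and the corresponding column deleted. Since $G$ annihilates $\one$ on both sides,
\begin{equation}
\Delta(\pi)=\det\,(u_j\T Gu_l)_{j,l=1}^{m-1}
\label{gram}
\end{equation}
for any basis $u_j$ of the lattice of block-constant integer vectors modulo $\one$. Indeed, two such bases differ by a matrix of determinant $\pm1$. In particular, it does not matter which row is deleted.

If $\Delta(\pi)=0$, then $G^\pi$ has a non-constant null vector. Otherwise $G^\pi$ maps the vectors modulo constants bijectively onto the vectors with zero sum.

\section{Criteria of the weak principle}
\label{s3}

Below we prove that the following conditions are equivalent.
\begin{itemize}
\item[(a)] The weak principle holds locally.
\item[(b)] $\Delta(\pi)>0$ for every $\pi$.
\item[(c)] For every $\pi$, the only Nash equilibrium of the lumped game is $p^\pi$.
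\item[(d)] Every lumped game is permanent.
\item[(e)] $G$ has no amplifying direction.
\end{itemize}

\subsection{Local validity and determinants}

{\it (e) implies (a).} Suppose that amplified points $y=\one+t\eta$, with $|\eta|=1$ and $p\T\eta=0$, exist along a sequence $t\to0+$. Pass to a subsequence on which the numbering of the groups is fixed and $\eta\to\eta^*$. By (\ref{basic}), $\dot x/t\to-G\eta^*$, so all partial sums of $-G\eta^*$ are non-negative. Each set $\{i:\eta_i^*>c\}$ is an initial segment of the numbering, and $\eta^*$ is not constant. Thus $\eta^*$ is an amplifying direction.

{\it (a) implies (b).} Suppose that $\Delta(\pi)\leq0$. The polynomial $\lambda^{-1}\det(\lambda P^\pi+G^\pi)$ has constant term $\sum_ap^\pi_a\Delta(\pi)=\Delta(\pi)$ and a positive leading coefficient. If $\Delta(\pi)<0$, it has a root $\lambda>0$. If $\Delta(\pi)=0$, take $\lambda=0$ and a non-constant null vector. In both cases we obtain $\eta\neq0$ with
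\begin{equation}
G^\pi\eta=-\lambda P^\pi\eta,\qquad (p^\pi)\T\eta=0,\qquad\lambda\geq0 .
\end{equation}
Put $y=\one+tE\eta$ with a small $t>0$. The total frequency of block $a$ is $X_a=p_a^\pi(1+t\eta_a)$, and $h=-\lambda t^2\sum_bp^\pi_b\eta_b^2$. Summing (\ref{basic}) over the block gives
\begin{equation}
\dot X_a=\lambda t\,X_a\Big(\eta_a-\sum_bX_b\eta_b\Big).
\end{equation}
The sum of this expression over the blocks with $\eta_a>c$ is non-negative. So $x$ is amplified for every small $t$, and (a) fails.

If $\lambda>0$, these sums are positive for every nonempty proper set $\{a:\eta_a>c\}$. By concavity along the ties, $F_j>0$ for all $0<j<n$. The same then holds at all nearby points that are strictly ordered according to the same numbering. Hence $\Delta(\pi)<0$ yields open sets of strictly amplified points arbitrarily close to $p$.

{\it (b) implies (e).} Recall that a $P$-matrix is a matrix with positive principal minors. For a $P$-matrix $M$, the inequalities $c\geq0$ and $Mc\leq0$ force $c=0$ \cite{gale}.

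Let $\eta$ be an amplifying direction with $m$ distinct values. For $j<m$, let $u_j$ be the indicator of the set on which $\eta$ takes its $j$ largest values. Then $\eta={\rm const}\cdot\one+\sum_jc_ju_j$ with all $c_j>0$. Condition (\ref{dir}) reads $Mc\leq0$, where $M_{jl}=u_j\T Gu_l$. Any $k$ of the nested vectors $u_j$ form a basis, as in (\ref{gram}), for a partition into $k+1$ blocks. So every principal minor of $M$ is some $\Delta(\pi)$. Under (b), $M$ is a $P$-matrix, which is a contradiction.

\subsection{Permanence and multiple perturbations}
\label{perm}

{\it (e) implies (c) and (d).} Condition (e) is inherited by lumped games, so it suffices to treat the game itself.

Let $z\neq p$ be any rest point, and put $y=P^{-1}z$. On the support of $z$ we have $r_i=0$, that is, $(Gy)_i=p_ih$. Every proper subset of the form $\{i:y_i>c\}$ lies inside this support. If $h\leq0$, then $y$ satisfies (\ref{dir}). Therefore (e) gives
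\begin{equation}
\sum_ip_ir_i(z)=h(z)>0\qquad\text{at every rest point }z\neq p .
\label{jans}
\end{equation}
This is the step from local to global. It works because the payoffs are linear: a distant rest point that resists invasion on average is already visible at $p$, as an amplifying direction.

By (\ref{jans}), some group invades $z$, and (c) follows. Moreover, (\ref{jans}) is the hypothesis of Jansen's permanence theorem \cite{jansen}, with weight vector $p$. We include the standard averaging argument \cite{hofbauer,schreiber,garay}, in a form that also covers repeated perturbations.

Let the motion be interrupted by jumps $x^-\to x^+$ between interior points, finitely many in any bounded time interval. The size of a jump is $\max_i|\ln(x_i^+/x_i^-)|$. Assume that the sizes add up to at most $\delta$ in each interval of unit length.

Let $h_0>0$ be the minimum of $h$ over the compact set of boundary rest points. An ergodic invariant measure $\mu$ of (\ref{rep}) on the boundary is carried by one open face. For a group $i$ present on that face, the ergodic and recurrence theorems give $\int r_i\,d\mu=\lim t^{-1}\ln x_i(t)=0$. So the mean $z=\int x\,d\mu$ has $(Az)_i=-\int h\,d\mu$ on its support. Thus $z$ is a rest point, and $\int h\,d\mu=h(z)\geq h_0$.

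By ergodic decomposition, this bound holds for all invariant measures on the boundary. Hence there is an integer $T$ such that $\int_0^Th\,dt\geq3Th_0/4$ along every boundary orbit. Otherwise a limit of empirical measures would violate the bound.

Now let $\delta\leq h_0/4$ be small. By Gronwall's inequality, a perturbed motion that starts within $\delta$ of the boundary stays close to a boundary orbit for time $T$. It therefore has $\int_0^Th\,dt\geq Th_0/2$, while its jumps raise $D$ by at most $T\delta$. So there is $D_0$ such that
\begin{equation}
D(t)\geq D_0\quad\Longrightarrow\quad D(t+T)\leq D(t)-Th_0/4 .
\end{equation}
Within time $T$, the function $D$ can grow by at most $C=T(\max|h|+\delta)$. Hence $\limsup D\leq D_0+2C$, which bounds all frequencies away from zero. The case without jumps is (d).

\subsection{Extinction in a lumped game}

{\it If (e) fails, so do (c) and (d).} Among the lumped games that have an amplifying direction, choose one with the least number $m$ of blocks. We drop the superscript $\pi$. By minimality, every amplifying direction of this game has $m$ distinct entries.

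If $\Delta=0$, a non-constant null vector of $G$ gives a segment of Nash equilibria that passes through $p$ and reaches the boundary. This contradicts both (c) and (d).

Let $\Delta\neq0$, and take an amplifying direction $\eta$, numbered so that $\eta_1>\dots>\eta_m$. For $0\leq s\leq1$ define $\eta(s)$, modulo constants, by
\begin{equation}
-G\eta(s)=(1-s)(-G\eta)+s(p-e_m).
\end{equation}
The right-hand side has non-negative partial sums and is never zero. So $\eta(s)$ is non-constant, and it is an amplifying direction as long as its entries are weakly decreasing. At the first $s$ where two entries meet, we would have an amplifying direction with a tie, which is impossible. Hence $\zeta=\eta(1)$ is strictly decreasing.

Put $y=\kappa(\zeta-\zeta_m\one)$, with $\kappa>0$ fixed by $p\T y=1$. At $z=Py$, block $m$ is absent and all other blocks are present. We have $Gy=\kappa(e_m-p)$ and $h=-\kappa$, so (\ref{basic}) gives
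\begin{equation}
r_i(z)=0\quad(i<m),\qquad r_m(z)=-\kappa/p_m<0 .
\end{equation}
Thus $z$ is a second Nash equilibrium. The Jacobian at $z$ has the negative eigenvalue $r_m(z)$, with left eigenvector $e_m$. The stable manifold of $z$ is therefore transverse to the face $x_m=0$, and it contains interior points. Along their orbits block $m$ dies out.

We have proved the main result.

\medskip\noindent
{\bf Theorem 1.} {\it For any symmetric matrix game with an interior rest point $p$, conditions (a)--(e) are equivalent.

If they hold, there are $\delta,\epsilon>0$ such that $\liminf\min_ix_i(t)\geq\epsilon$ for every interior motion with jumps of total size at most $\delta$ in each unit time interval.

If they fail, some lumped game has a segment of Nash equilibria, or an interior orbit that converges to a boundary Nash equilibrium. If some $\Delta(\pi)<0$, every neighborhood of $p$ contains an open set of strictly amplified points.}

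\subsection{Lotka--Volterra equations}

Let $\tilde G$ and $\tilde p$ be $G$ and $p$ with the index $n$ deleted, and put $H=\diag(\tilde p)-\tilde p\tilde p\T$. In the variables $u_i=y_i/y_n$, Eq.~(\ref{basic}) takes the usual Lotka--Volterra form \cite{hs}:
\begin{equation}
\dot u_i=y_n\,u_i\,[W(\one-u)]_i,\qquad W=H^{-1}\tilde G .
\label{lv}
\end{equation}
Here we used $H^{-1}=\diag(\tilde p)^{-1}+\one\one\T/p_n$. The factor $y_n$ only changes the time scale.

By deleting the block that contains $n$, condition (b) becomes
\begin{equation}
\det(\tilde E\T\tilde G\tilde E)>0
\label{block}
\end{equation}
for the incidence matrix $\tilde E$ of every family of disjoint nonempty subsets of $\{1,\dots,n-1\}$.

Take any matrix $W$ and any $w>0$, and set $\tilde p=\varepsilon w$, $\tilde G=HW$. Then $\tilde G/\varepsilon\to\diag(w)W$ as $\varepsilon\to0$. Since (\ref{block}) is an open condition, Theorem 1 gives a test for ecological models:

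{\it If $\diag(w)W$ satisfies (\ref{block}) for some $w>0$, then all positive solutions of $\dot u_i=u_i[W(\one-u)]_i$ eventually remain in one compact subset of the open orthant.}

Families of singletons alone say that $W$ is a $P$-matrix. This is not enough. The May--Leonard system with $\alpha\beta<1$ and $\alpha+\beta>2$ has a $P$-matrix and an attracting boundary cycle \cite{may}.

\section{Instabilities allowed by the weak principle}
\label{s4}

\subsection{Spectra}

The characteristic polynomial of the linearization at $p$ is
\begin{equation}
\chi(\lambda)=\frac{\det(\lambda P+G)}{\lambda\det P}
=\frac1{\det P}\sum_{S\neq\emptyset}\lambda^{|S|-1}\Big(\prod_{i\in S}p_i\Big)\det G[S^c].
\end{equation}
Here $G[S^c]$ is the principal submatrix on the complement of $S$, and the empty determinant is $1$. For a proper subset $S$, this minor is $\Delta(\pi)$ for the partition into $S$ and singletons. So (b) makes all coefficients of $\chi$ positive.

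Conversely, let $\chi$ be monic of degree $n-1$ with positive coefficients. By a theorem of Kellogg \cite{kellogg}, every such polynomial equals $\det(\lambda I+M)$ for some real $P$-matrix $M$. We use widely separated scales, as in \cite{fisher}. Put $v=(\varepsilon,\varepsilon^2,\dots,\varepsilon^{n-1})\T$ and $R=\diag(v)$, and choose
\begin{equation}
\tilde p_i=v_i^2,\qquad \tilde G=R(I-vv\T)MR .
\end{equation}
Then $H=R(I-vv\T)R$ and $W=R^{-1}MR$. By (\ref{lv}), the game has characteristic polynomial $\chi$.

Divide each column of $R\tilde E$ by its largest entry. As $\varepsilon\to0$, these columns tend to distinct coordinate vectors. Up to a positive factor, the determinant in (\ref{block}) thus tends to a principal minor of $M$. Hence (b) holds for small $\varepsilon$.

\medskip\noindent
{\bf Theorem 2.} {\it A monic real polynomial of degree $n-1$ is the characteristic polynomial at $p$ of some $n$-strategy game obeying the local weak principle if and only if all its coefficients are positive.}
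\medskip

For $n\geq3$, such a polynomial has no root with $|\arg\lambda|\leq\pi/(n-1)$ \cite{kellogg}. The principle thus forces linear stability for $n\leq3$. For larger $n$, a growing mode must oscillate.

The same scaling shows that {\it deciding the local weak principle for rational data is coNP-complete.} A partition with $\Delta(\pi)\leq0$ certifies failure. For hardness, take an integer matrix $M$, uniform $p$, and $\tilde G=RMR$. Each normalized determinant is an integer polynomial in $\varepsilon$. Its constant term is a principal minor of $M$, and the sum of the moduli of its coefficients has polynomially many digits. Families of singletons give exactly the principal minors. So for a small $\varepsilon$ with polynomially many digits, (b) holds if and only if $M$ is a $P$-matrix. Testing the latter property is coNP-complete \cite{coxson}.

\subsection{Global validity without relaxation}

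We next construct games in which no interior point is amplified. For the rest of this section $p$ is uniform, so $J=-nG$. Let $Z$ be the space of vectors with zero sum, and let $n\geq6d-2$ with $d\geq1$.

Call a $2d$-dimensional subspace $U\subset Z$ {\it generic} if each of its nonzero vectors has fewer than $2d$ zero entries and more than $n-2d$ distinct entries. This asks $U$ to meet trivially a finite number of subspaces of codimension $2d$ in $Z$. Hence generic subspaces are dense. A nonzero vector in a generic $U$ has at least $n-4d+2\geq2d$ entries that occur only once.

\medskip\noindent
{\bf Lemma.} {\it Let $G_0$ have zero row and column sums and map a generic $U$ onto itself. Suppose that $\eta\T G_0\eta\geq0$ on $Z$, with equality only on $U$. Then the weak principle holds globally for every $G$ with zero row and column sums that is close enough to $G_0$.}
\medskip

To prove this, suppose that there are matrices $G\to G_0$ with amplified points $y=\one+t\eta$, where $\eta\in Z$, $|\eta|=1$ and $t>0$. Since $0<y_i\leq n$, we may assume that the numbering is fixed, $\eta\to\eta^*$, $t\to t^*$ and $y\to y^*$. Eq.~(\ref{abel}) with $f=-\ln$, together with $\dot D=-h$, gives
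\begin{equation}
\eta\T G\eta=-\sum_{j<n}\frac{F_j}{t}\,\frac{\eta_j-\eta_{j+1}}{y_jy_{j+1}} .
\end{equation}
Every term of the sum is non-negative, while the left-hand side has a non-negative limit. So both sides tend to zero. Hence $\eta^*\in U$, and $F_j/t\to0$ whenever $\eta_j^*>\eta^*_{j+1}$.

By (\ref{basic}), $\dot x_i/t\to-y_i^*(G_0\eta^*)_i$. For each level set $S$ of $\eta^*$ it follows that
\begin{equation}
y_S^*\sum_{i\in S}(G_0\eta^*)_i=0,
\end{equation}
where $y^*_S$ is the common value of $y^*=\one+t^*\eta^*$ on $S$. This value vanishes for at most one $S$, and the entries of $G_0\eta^*$ add up to zero. So all these sums vanish. At least $2d$ level sets are singletons, and therefore the nonzero vector $G_0\eta^*\in U$ has $2d$ zero entries. This contradicts genericity and proves the lemma.

Now let $d=1$ and $n\geq4$. Take an orthonormal basis $u,v$ of a generic plane $U$, and let $\Pi$ be the orthogonal projector onto the orthogonal complement of $U$ in $Z$. Put
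\begin{equation}
G=uv\T-vu\T+\Pi-\delta\,(uu\T+vv\T).
\end{equation}
The lemma applies to $G_0=G|_{\delta=0}$, so the weak principle holds globally for small $\delta>0$. The eigenvalues of $J$ on $Z$ are $n(\delta\pm i)$ and $-n$. By Theorem 1, an interior orbit can converge only to $p$, and the stable manifold of $p$ has measure zero.

\medskip\noindent
{\bf Theorem 3.} {\it For each $n\geq4$ there is a game in which the weak principle holds globally, $p$ is linearly unstable, and almost no orbit converges.}

\subsection{Arbitrary slow dynamics}

With more unstable modes, the amplitudes of the oscillations can follow a prescribed game. The device of realizing amplitude equations at a multiple Hopf point is known from delay equations \cite{choi}. Here it has to be combined with the lemma.

Fix a $d\times d$ payoff matrix $B$. Choose $c$ so large that all $c_{jk}=c-B_{jk}$ are positive, and consider
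\begin{equation}
\frac{dI_j}{ds}=I_j\Big(1-\sum_kc_{jk}I_k\Big),\qquad I_j\geq0 .
\label{amp}
\end{equation}
Put $N=\sum_jI_j$, $q=I/N$ and $d\tau=N\,ds$. Then $q(\tau)$ obeys the replicator equation of $B$, and $dN/ds=N(1-N\sum c_{jk}q_jq_k)$. The field (\ref{amp}) points strictly inwards at both ends of the shell
\begin{equation}
\frac1{2\max c_{jk}}\leq N\leq\frac2{\min c_{jk}} .
\label{shell}
\end{equation}
It is therefore enough to reproduce (\ref{amp}) with a uniformly small error on this shell.

{\it The linear part.} Label $n=5^d$ groups by $g\in\mathbb Z_5^d$; note that $5^d\geq6d-2$. Let $\psi_j(g)=e^{2\pi ig_j/5}$, and fix rationally independent frequencies $\omega_1>\dots>\omega_d>0$. Products of vectors are taken entrywise.

We define $J_0$ by its eigenvalues on the characters of $\mathbb Z_5^d$. The constant character gets $0$, and $\psi_j$ gets $i\omega_j$. The characters $\psi_j\psi_k$ and $\psi_j\bar\psi_k$ (for $j<k$) and $\psi_j^2$ get $i\Omega-1/\rho$, where, respectively,
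\begin{equation}
(\Omega,\rho)=(\omega_j+\omega_k,\ \rho^+_{jk}),\qquad(\omega_j-\omega_k,\ \rho^-_{jk}),\qquad(2\omega_j,\ \rho_j).
\label{rho}
\end{equation}
The positive numbers $\rho^\pm_{jk}=\rho^\pm_{kj}$ and $\rho_j$ will be chosen below. Conjugate characters get conjugate eigenvalues, and all remaining characters get $-1$. The listed characters and their conjugates are distinct, so $J_0$ is a well-defined real normal matrix with zero row and column sums.

Let $U$ be the span of the real and imaginary parts of the $\psi_j$, and let $\Pi_U$ be its orthogonal projector. Choose an orthogonal matrix $O$ near the identity, with $O\one=\one$, such that $OU$ is generic. Our game is
\begin{equation}
J=-nG=O\big(J_0+\tfrac\delta2\Pi_U\big)O\T .
\end{equation}
For fixed $O$ and small $\delta$, the lemma shows that it obeys the weak principle globally.

{\it The normal form.} At $\delta=0$ the critical eigenvalues $\pm i\omega_j$ are simple and non-resonant, and all other eigenvalues on $Z$ have negative real parts. The center manifold and normal form theorems with a parameter \cite{kuz} then apply. For small $\delta$ they give a locally invariant, locally attracting manifold through $p$, with coordinates $z\in\mathbb C^d$ in which
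\begin{equation}
\dot z_j=\big(i\omega_j+\tfrac\delta2\big)z_j+z_j\sum_k\beta_{jk}|z_k|^2+{\cal O}(|z|^4),
\label{nf}
\end{equation}
uniformly in $\delta$. The coefficients $\beta_{jk}$ are determined by the cubic Taylor polynomial of the vector field, and they depend continuously on $O$ and $\delta$. We compute them at $O=I$, $\delta=0$.

Let $\langle\cdot\rangle$ be the average over the groups, and put $\theta=\ln y-\langle\ln y\rangle$. Then $y=e^\theta/\langle e^\theta\rangle$, and (\ref{basic}) becomes
\begin{equation}
\dot\theta=J_0y=J_0\Big(\theta+\frac{\theta^2}2+\frac{\theta^3}6-\frac{\theta\langle\theta^2\rangle}2\Big)+{\cal O}(|\theta|^4).
\label{theta}
\end{equation}
Write the manifold as $\theta=\theta_1+\theta_2+\dots$, by degrees in $z$, with $\theta_1=\sum_j(z_j\psi_j+\bar z_j\bar\psi_j)$.

At second order, consider a term of $\theta_1^2/2$ that has frequency $\Omega$ and a non-constant character with eigenvalue $\lambda$. By (\ref{theta}), it enters $\theta_2$ multiplied by $\lambda/(i\Omega-\lambda)$. By (\ref{rho}), this factor equals $i\Omega\rho-1$. The terms $|z_j|^2$ are constant vectors and are annihilated by $J_0$.

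At third order, project (\ref{theta}) onto $\psi_j$. This shows that $\beta_{jk}$ is $i\omega_j$ times the coefficient of $z_j|z_k|^2\psi_j$ in
\begin{equation}
\theta_1\theta_2+\theta_1^3/6-\theta_1\langle\theta_1^2\rangle/2 .
\end{equation}
The last two terms have real coefficients and do not affect ${\rm Re}\,\beta_{jk}$. For $k\neq j$, the contributing terms of $\theta_2$ are those in $z_jz_k$ and $z_j\bar z_k$. For $k=j$, it is the term in $z_j^2/2$. Hence
\begin{equation}
{\rm Re}\,\beta_{jk}=-\omega_j\big[(\omega_j+\omega_k)\rho^+_{jk}+(\omega_j-\omega_k)\rho^-_{jk}\big]\quad(k\neq j),\qquad{\rm Re}\,\beta_{jj}=-\omega_j^2\rho_j .
\label{beta}
\end{equation}

{\it Matching.} Put $\sigma_k=\kappa^k$ and $f_{jk}=c_{jk}/(2\omega_j\sigma_k)$. For small $\kappa>0$ we have $f_{jk}>f_{kj}$ whenever $j<k$. So the numbers
\begin{equation}
\rho^\pm_{jk}=\frac{f_{jk}\pm f_{kj}}{2(\omega_j\pm\omega_k)},\qquad\rho_j=\frac{f_{jj}}{\omega_j}
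\end{equation}
are positive. With this choice, (\ref{beta}) gives $-2\sigma_k{\rm Re}\,\beta_{jk}=c_{jk}$ for all $j,k$.

Finally, set $I_j=|z_j|^2/(\delta\sigma_j)$ and $s=\delta t$, with $\delta>0$. On the shell (\ref{shell}), Eq.~(\ref{nf}) gives
\begin{equation}
\frac{dI_j}{ds}=I_j\Big(1+2\sum_k\sigma_k{\rm Re}\,\beta_{jk}\,I_k\Big)+{\cal O}(\delta^{1/2}).
\end{equation}
Choosing first $O$ close to $I$, and then $\delta$ small, brings this field as close to (\ref{amp}) as we wish. In particular, the shell remains forward invariant.

\medskip\noindent
{\bf Theorem 4.} {\it For every $d\times d$ matrix $B$ and every $\epsilon>0$, there is a game with $5^d$ strategies that obeys the weak principle globally and has the following property. A locally attracting center manifold contains a compact forward-invariant set ${\cal W}$, with a differentiable map $q$ of ${\cal W}$ onto ${\bf S}_d$. Along every orbit in ${\cal W}$, after a change of time,}
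\begin{equation}
\Big|\frac{dq_j}{d\tau}-q_j\big[(Bq)_j-q\T Bq\big]\Big|\leq\epsilon\qquad\text{\it for all }j\text{ \it and all }\tau\geq0 .
\end{equation}

For example, the identity matrix $B$ gives $d$ disjoint trapping regions in ${\cal W}$, although the game has only one Nash equilibrium. The class of target equations is large: replicator equations approximate arbitrary smooth flows on a simplex over finite times \cite{andrade}.

\section{The weak principle for concrete games}
\label{s5}

In this section we normalize the payoffs by $a_{kk}=0$, as in \cite{ag}. The matrix $G$ is still computed after the column shift of Section \ref{s2}.

\subsection{Three replicators}

For $n=3$ there are four partitions. The one that separates group $k$ from the other two has $\Delta=G_{kk}=p_k^2\sum_lp_la_{lk}$. The one into singletons has $\Delta>0$ exactly when the product of the two eigenvalues at $p$ is positive. Thus {\it the local weak principle holds if and only if $p$ is linearly stable and $\sum_lp_la_{lk}>0$ for each $k$.}

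In the parametrization $(\vartheta,b_1,b_2,b_3)$ of \cite{ag}, the three inequalities are
\begin{equation}
2\vartheta+b_2+b_3>0,\qquad2\vartheta+b_1-b_3>0,\qquad2\vartheta-b_1-b_2>0 .
\end{equation}
The bistable game in Fig.~2 of \cite{ag} violates the third one. Theorem 1 shows that amplification near $p$ was unavoidable there, because a second Nash equilibrium exists. The cyclic game in Fig.~3(b) violates the second inequality, and the game in Fig.~3(a) turns it into an equality.

The local principle does not imply the global one, so Theorem 1 cannot be obtained by that route. Take uniform $p$ and
\begin{equation}
A=\begin{pmatrix}0&14&-6\\0&0&8\\1&7&0\end{pmatrix}.
\end{equation}
The column sums are positive. The eigenvalues of $3J$ have sum $-8$ and product $14$, so the local principle holds. At $x=(\frac34,\frac14,0)$, however, $r_1=\frac78$ and $r_3=-\frac18$. All nearby interior points are strictly amplified.

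\subsection{Mutualistic replicators}

Mutualism means $a_{ik}>0$ for $i\neq k$. Ref.~\cite{ag} proves that it ensures the weak principle for $n=3$, and conjectures in a footnote that this extends to $n\geq4$. Consider
\begin{equation}
A=\begin{pmatrix}0&10&1&2\\1&0&5&2\\1&2&0&10\\5&2&1&0\end{pmatrix},\qquad p=\tfrac16(2,1,2,1)\T .
\label{mut}
\end{equation}
Lumping into $\{1,2\}$ and $\{3,4\}$ gives the coordination game $\frac19\left(\begin{smallmatrix}22&20\\20&22\end{smallmatrix}\right)$, with $\Delta=-1/36$. So strictly amplified points exist arbitrarily close to $p$.

Nevertheless $p$ attracts all interior orbits. Multiplying the columns of $A$ by positive constants changes the phase portrait only by a diffeomorphism of the simplex (the barycentric transformation \cite{hs}). Halve columns $2$ and $4$. On vectors with zero sum, the new matrix has the quadratic form
\begin{equation}
-|\xi|^2+4(\xi_1+\xi_3)(\xi_2+\xi_4)=-|\xi|^2-4(\xi_1+\xi_3)^2 .
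\end{equation}
This is negative definite, so the interior equilibrium of the new game is evolutionarily stable and hence globally stable \cite{hs}.

For $n>4$, replace group $4$ by $n-3$ identical copies that share its equilibrium frequency. Then add $\varepsilon/p_k$ to the off-diagonal entries of each column $k$. The game is mutualistic, $p$ is still a rest point, and $\Delta<0$ persists for small $\varepsilon$. Halve the columns of group $2$ and of the copies. The old part of the quadratic form is negative semidefinite on vectors with zero sum, and the added part is negative definite. So $p$ is again globally stable.

Thus the weak principle is sensitive to the barycentric transformation, whereas mutualism is not. This suggests asking when the principle holds for {\it all} transforms of a game. Put $b_{ik}=a_{ik}p_k$; this matrix has equal row sums and zero diagonal. Up to a time scale, the transforms are the games $b_{ik}/p'_k$, with an arbitrary equilibrium $p'>0$. For $i\neq j$ define
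\begin{equation}
\gamma_{ij}=\min_{S:\ i\in S,\ j\notin S}\ \sum_{k\in S}(b_{jk}-b_{ik})
=\frac12\Big(b_{ij}+b_{ji}-\sum_{k\neq i,j}|b_{ik}-b_{jk}|\Big).
\label{gamma}
\end{equation}
The second equality uses the equal row sums. These numbers are a continuous-time form of Dobrushin's contraction coefficient \cite{dob}.

Suppose that $\gamma=\min\gamma_{ij}>0$. In any transform put $y_k=x_k/p_k'$, and let $y_i$ be maximal and $y_j$ minimal. For $x\neq p'$,
\begin{equation}
r_j-r_i=\int_{y_j}^{y_i}\sum_{k:\,y_k>c}(b_{jk}-b_{ik})\,dc\ \geq\ \gamma\,(y_i-y_j)>0 .
\end{equation}
An amplified point has $r_1\geq0\geq r_n$ in the decreasing numbering, so there is none. Moreover, $L=\ln(y_{\max}/y_{\min})$ has right derivative at most $-\gamma(1-e^{-L})$, because $y_{\max}\geq1$. Hence $x\to p'$.

Suppose instead that some $\gamma_{ij}<0$, and let $S$ attain the minimum in (\ref{gamma}). Write $\phi_l=\sum_{k\in S}b_{lk}$. The partition into $S$ and $S^c$ has
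\begin{equation}
\Delta=-\sum_{l\in S}p'_l\Big(\phi_l-\sum_kp'_k\phi_k\Big).
\end{equation}
This tends to $\gamma_{ij}/4<0$ as $p'\to(e_i+e_j)/2$.

\medskip\noindent
{\bf Theorem 5.} {\it For each $n\geq4$ there is a mutualistic game with a globally stable interior equilibrium that violates the local weak principle.

For any game with an interior equilibrium, if all $\gamma_{ij}>0$, then the equilibrium is globally stable and every barycentric transform obeys the weak principle globally. If some $\gamma_{ij}<0$, then some transform violates the principle locally.}
\medskip

For $n=3$, the equal row sums give $\gamma_{ij}=\min(b_{ij},b_{ji})$. The condition $\gamma>0$ is then just mutualism, which explains why three replicators are special.

\section{Conclusion}

Near an interior equilibrium of a matrix game, the weak Le Chatelier principle has an exact long-time meaning. It says that the population is permanent and remains so when its groups are lumped in equilibrium proportions. It does not imply relaxation for $n\geq4$, even when it holds at every interior point.

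Several earlier results are close to Theorem 1. Permanence of a single game is known to fix the sign of its determinant \cite{hs}, so the implication from (d) to (b) is not surprising. To our knowledge the converse is new, as is the link of both conditions with amplification. The last step of our proof is Jansen's criterion \cite{jansen}. That criterion and the later methods of \cite{schreiber,garay,invasion} cover many permanent games that violate the weak principle, but they start from information about the boundary. In Theorem 1 this information is supplied by the response at $p$. Mierczy\'nski and Schreiber \cite{mier} characterized robust permanence of all {\it subsystems}, obtained by deleting species; Theorem 1 is a counterpart for merging them. Permanence under periodic pulses is studied in \cite{pulses}, again under hypotheses on the boundary dynamics.

Transient growth in ecology is usually measured by reactivity, i.e., by the initial growth of one fixed norm \cite{neubert}. A non-reactive equilibrium is stable, and the same is true of an evolutionarily stable one. The weak principle lets the measure of the perturbation depend on the perturbation. Theorems 1 and 3 show that this loses stability but keeps permanence.

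Two questions remain open. We have no analogue of the determinant criterion for the {\it global} weak principle. Also, Theorem 4 is an approximation statement, and we have not proved that the principle is compatible with a chaotic attractor.

\end{document}
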